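\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stability under Real-Time Pricing:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Roozbehani, Dahleh, and Mitter on real-time electricity pricing is a stability criterion for recursions $g(x_{t+1})=f(x_t)$ on the positive half-line. It assumes that $f$ and $g$ are continuously differentiable, that $g$ is monotone, that $|\dot f|\le|\dot g|$, that $\dot f\ne\dot g$ almost everywhere, and that large states move downward. As printed in the arXiv version, these hypotheses admit period-two oscillations. With the correction $|\dot f|\neq|\dot g|$ almost everywhere, we give a short proof that either there is a globally asymptotically stable equilibrium or all trajectories decrease to zero. The proof factors a difference of two squares and thereby bounds the number of steps spent away from the equilibrium. This one bound gives both convergence and Lyapunov stability, without subsequences or a contraction theorem. The same identity settles the uncorrected statement: an equilibrium is globally asymptotically stable unless $f+g$ is constant near it.
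\end{abstract}

\begin{IEEEkeywords}
Real-Time Pricing, Global Stability, Lyapunov Analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} retail consumers pay the wholesale price of electricity, the price in one interval determines a demand, and that demand determines the price in the next. Whether such a loop settles down is the question of the classical cobweb model \cite{Ezekiel}. For power markets, Roozbehani, Dahleh, and Mitter \cite{RDM} answered it with a global criterion for the implicit recursion $g(x_{t+1})=f(x_t)$, where $g$ and $f$ may be taken to be rescaled supply and demand. Their conditions for market stability in terms of price-elasticity are derived from this criterion. Zhou et al.\ \cite{Zhou} later studied consumers with memory.

The criterion, Theorem 1 of \cite{RDM}, allows the ratio $|\dot f/\dot g|$ to reach one, so Banach's contraction principle does not suffice. The proof in \cite{RDM} shows that $|f-g|$ decreases along trajectories, argues that trajectories are bounded, extracts a convergent subsequence, and bounds a contraction ratio near its limit. Lyapunov stability is left to a separate argument. (All references to \cite{RDM} are to the arXiv version of June 2011.)

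The closest general results concern maps that strictly decrease distances. Edelstein \cite{Edelstein} proved that an orbit of such a map converges to the fixed point if it has a convergent subsequence, and Beardon \cite{Beardon} gave an elementary treatment on the real line. Coppel \cite{Coppel} proved that all orbits of a continuous self-map of a compact interval converge if no point has least period two. The shortest route to the criterion that we know from this literature changes variables and then runs Edelstein's argument.

This paper gives a more direct proof. The slope conditions say that $g-f$ and $g+f$ are increasing, and the product of these two functions is exactly the amount by which $g^2$ drops in one step. Summing the drops proves the theorem. Both ingredients are classical. Passing to sums and differences is Minty's way of relating nonexpansive maps to monotone ones \cite{Minty}, and summing the decrements of a nonnegative function is the usual Lyapunov technique. Our contribution is the observation that together they remove the compactness argument from the proof.

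One hypothesis needs repair. The statement in \cite{RDM} excludes $\dot f=\dot g$ on sets of positive measure but does not exclude $\dot f=-\dot g$, and in that form it is false. We prove it with both excluded. We then return to the printed hypotheses and determine exactly when they give stability, so that every case in which the original statement is true is covered.

Section \ref{sec:prelim} fixes the notation and the market model. Section \ref{sec:main} contains the theorems and their proofs, none of which relies on a result of \cite{RDM} or on the other work just cited. Section \ref{sec:dis} compares the argument with earlier ones, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\R_+=(0,\infty)$, $\dot f$ for the derivative of $f$, and $\mu_L$ for Lebesgue measure. Time $t=0,1,\dots$ appears as a subscript. Limits at infinity may be infinite.

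\subsection{Basic Definitions}

For a map $\psi:\R_+\to\R_+$, consider the system
\begin{equation}\label{sys}
x_{t+1}=\psi(x_t),\qquad x_0\in\R_+ .
\end{equation}
An \emph{equilibrium} is a point $\bar x\in\R_+$ with $\psi(\bar x)=\bar x$. It is \emph{Lyapunov stable} if for each $\eps>0$ there is $\delta>0$ such that $|x_0-\bar x|<\delta$ implies $|x_t-\bar x|<\eps$ for all $t$. It is \emph{globally asymptotically stable} if, in addition, every trajectory converges to it.

\subsection{Market Model}

Let $s(\lambda)$ and $d(\lambda)$ be supply and demand at price $\lambda$. For a production cost $c$ and a consumer value function $v$, these are $s=\dot c^{-1}$ and $d=\dot v^{-1}$. If the operator schedules supply to match the last observed demand, prices obey
\begin{equation}\label{market}
s(\lambda_{t+1})=d(\lambda_t).
\end{equation}
The \emph{relative generalized price-elasticity} of \cite{RDM}, with exponent $l\ge0$, is
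\[
\epsilon_{\rm rel}(\lambda,l)=\left(\frac{s(\lambda)}{d(\lambda)}\right)^{l}\frac{\dot d(\lambda)}{\dot s(\lambda)} .
\]

\section{Theoretical Framework}\label{sec:main}

\subsection{Stability Analysis}

Let $f,g:\R_+\to\R$ be continuously differentiable and satisfy
\begin{equation}\label{gf}
g(\psi(x))=f(x),\qquad x\in\R_+ .
\end{equation}
The hypotheses of \cite[Theorem 1]{RDM} are:
\begin{itemize}
\item[(i)] $|\dot f(x)|\le|\dot g(x)|$ for all $x$;
\item[(ii)] $\mu_L(\{x:\dot f(x)=\dot g(x)\})=0$;
\item[(iii)] either $\dot g\ge0$ and $\lim_{x\to\infty}(f-g)<0$, or $\dot g\le0$ and $\lim_{x\to\infty}(f-g)>0$.
\end{itemize}
Positivity of $f$ and $g$ is also assumed there, but we do not need it. The missing condition is
\begin{itemize}
\item[(iv)] $\mu_L(\{x:\dot f(x)=-\dot g(x)\})=0$.
\end{itemize}
Conditions (ii) and (iv) together are simply (ii) with absolute values inserted.

\begin{theorem}\label{main}
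Assume (\ref{gf}) and (i)--(iv). Then either
\begin{itemize}
\item[(a)] the system (\ref{sys}) has no equilibrium in $\R_+$, and every trajectory decreases to $0$; or
\item[(b)] it has exactly one equilibrium, which is globally asymptotically stable.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Changing the signs of both $f$ and $g$ if necessary, assume $\dot g\ge0$. Put
\[
p=g-f,\qquad q=g+f .
\]
By (i), $p$ and $q$ are nondecreasing. By (ii) for $p$ and (iv) for $q$, neither is constant on an interval. So $p$, $q$, and $g=(p+q)/2$ are strictly increasing. Since $p(x)=g(x)-g(\psi(x))$, the equilibria are the zeros of $p$, and there is at most one.

If $p$ has no zero, then $p>0$ everywhere by (iii) and continuity, so every trajectory decreases. Its limit is $0$, because at a positive limit $g(x_{t+1})=f(x_t)$ would give $p=0$. This is (a).

Otherwise let $p(\bar x)=0$. Subtract the constant $g(\bar x)=f(\bar x)$ from $f$ and $g$, so that $p$, $q$, and $g$ all vanish at $\bar x$. Then $pq\ge0$, and $g(x_{t+1})=f(x_t)$ gives
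\begin{equation}\label{key}
g(x_t)^2-g(x_{t+1})^2=p(x_t)\,q(x_t).
\end{equation}
Summing over $t$,
\begin{equation}\label{sum}
\sum_{t\ge0}p(x_t)\,q(x_t)\le g(x_0)^2 .
\end{equation}
Let $0<\eps<\bar x$, and let $m_\eps>0$ be the smaller of the values of $pq$ at $\bar x\pm\eps$. Both $|p|$ and $|q|$ grow as $x$ moves away from $\bar x$, so $pq\ge m_\eps$ wherever $|x-\bar x|\ge\eps$. Hence
\begin{equation}\label{count}
\#\{t:|x_t-\bar x|\ge\eps\}\le g(x_0)^2/m_\eps .
\end{equation}
The right side is finite for every $x_0$, which is convergence. It is less than one for $x_0$ near $\bar x$, which is Lyapunov stability.
\end{IEEEproof}

\begin{remark}
Case (a) does occur, for instance with $g(x)=x$ and $f(x)=\psi(x)=x/2$. It is the alternative $x_t\to0$ in the proof in \cite{RDM}. Since trajectories decrease, the origin is globally asymptotically stable once it is adjoined to the state space with $\psi(0)=0$.
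\end{remark}

The next example shows that (iv) cannot just be dropped.

\begin{example}\label{cex}
Let
\[
\psi(x)=\frac1x,\qquad g(x)=\frac{x}{1+x},\qquad f(x)=\frac1{1+x}.
\]
Then (\ref{gf}) holds, $\dot f=-\dot g<0$, and $f-g\to-1$ at infinity. Thus (i)--(iii) hold with $f$ and $g$ positive, yet every $x_0\ne1$ has period two. This system is the market (\ref{market}) with $c(x)=x^2/2$ and $v(x)=\log x$. The step of \cite{RDM} that fails here is the strict inequality $|f(x)-f(y)|<|g(x)-g(y)|$ of its Lemma 2. That inequality is valid under (i)--(iv).
\end{example}

In this example $f+g$ is constant. Under the printed hypotheses, constancy of $f+g$ near the equilibrium is the only obstruction.

\begin{theorem}\label{sharp}
Assume only (\ref{gf}) and (i)--(iii). Then either (a) holds, or there is exactly one equilibrium $\bar x$, and it is Lyapunov stable. In the latter case $\bar x$ is globally asymptotically stable if and only if $f+g$ is not constant on any neighborhood of $\bar x$.
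\end{theorem}

\begin{IEEEproof}
Now $q$ is only nondecreasing, but $p$ and $g$ are still strictly increasing. The preceding proof is therefore valid up to and including (\ref{sum}), and we keep its normalization. By (\ref{key}), $|g(x_t)|$ never increases. This gives Lyapunov stability, because $g$ is continuous and strictly increasing.

If $q$ is constant near $\bar x$, it is zero there. A trajectory with $x_0\ne\bar x$ close enough to $\bar x$ stays in that neighborhood, so $g(x_{t+1})=-g(x_t)$ for all $t$, and the trajectory has period two.

Conversely, suppose that some trajectory does not converge to $\bar x$. By Lyapunov stability it never enters some interval $(a,b)$ with $0<a<\bar x<b$. Then $|p(x_t)|$ and $|g(x_t)|$ are bounded away from zero, and (\ref{sum}) forces
\[
q(x_t)=g(x_t)+g(x_{t+1})\to0 .
\]
So for large $t$ the values $g(x_t)$ and $g(x_{t+1})$ have opposite signs, that is, $x_t$ and $x_{t+1}$ lie on opposite sides of $(a,b)$. Therefore
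\[
0\le q(b)-q(a)\le|q(x_{t+1})-q(x_t)|\to0 ,
\]
and $q$ is constant on $[a,b]$.
\end{IEEEproof}

We now apply Theorem \ref{main} to prices, using the rescaling introduced in \cite{RDM}. The corresponding corollary there asks for $\sup_\lambda|\epsilon_{\rm rel}(\lambda,l)|<1$. The supremum may in fact equal one.

\begin{corollary}\label{cor}
Let $s,d:\R_+\to\R_+$ be continuously differentiable, with $\dot s>0$, $\dot d\le0$, and $d(\R_+)\subset s(\R_+)$. Suppose that for some $l\ge0$ we have $|\epsilon_{\rm rel}(\lambda,l)|\le1$ for all $\lambda$, with equality only on a set of measure zero. Then (\ref{market}) has a globally asymptotically stable equilibrium in $\R_+$.
\end{corollary}

\begin{IEEEproof}
Choose $\rho$ with $\dot\rho(z)=z^{-l}$, and put $g=\rho\circ s$ and $f=\rho\circ d$. Then $\dot g>0$ and $\dot f/\dot g=\epsilon_{\rm rel}$, so (i), (ii), and (iv) hold. The map $\psi=s^{-1}\circ d$ is continuous and nonincreasing, so it has a fixed point between $1$ and $\psi(1)$. The strictly increasing function $g-f$ vanishes at that point, which gives (iii) and rules out case (a).
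\end{IEEEproof}

\begin{example}
Take $c(x)=x^2$ and $v(x)=\sqrt{x-1/4}$, a borderline case for which \cite[Example 1]{RDM} asserts at least marginal stability. Here $s(\lambda)=\lambda/2$ and $d(\lambda)=(1+\lambda^{-2})/4$, so
\[
|\epsilon_{\rm rel}(\lambda,3/2)|=\left(\frac{2\lambda}{1+\lambda^2}\right)^{3/2}\le1,
\]
with equality only at $\lambda=1$. By Corollary \ref{cor}, the equilibrium price $1$ is globally asymptotically stable, even though $\dot\psi(1)=-1$.
\end{example}

\subsection{Invariance and Volatility}

The other two theorems of \cite{RDM} concern recursions with memory or with disturbances. They are independent of the stability criterion. For completeness we note that their estimates follow from the standard comparison of successive differences, with no auxiliary function.

In this subsection $g:\R\to\R$ is monotone, all functions are continuously differentiable, and
\[
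\Delta_t=|g(x_{t+1})-g(x_t)| .
\]
The sum and the long-run average of $\Delta_t$ are the aggregate and mean volatility measures of \cite{RDM}. If $|\dot h|\le\theta|\dot g|$, then $\theta g+h$ and $\theta g-h$ are monotone in the same direction as $g$, and so
\begin{equation}\label{lip}
|h(x)-h(y)|\le\theta|g(x)-g(y)| .
\end{equation}

\begin{proposition}[cf.\ {\cite[Theorem 2]{RDM}}]
Suppose that $g(x_{t+1})=f(x_t,\dots,x_{t-n})$ for $t\ge n$, where $|\partial f/\partial y_k|\le\theta_k|\dot g(y_k)|$ on $\R^{n+1}$ for constants $\theta_0,\dots,\theta_n\ge0$ with sum $\theta\le1$. Let $\gamma_0=\Delta_0+\dots+\Delta_n$, which depends only on $x_0,\dots,x_n$. Then
\[
|g(x_t)-f(x_t,\dots,x_{t-n})|\le\gamma_0,\qquad t\ge n,
\]
and if $\theta<1$, then $\sum_t\Delta_t\le\gamma_0/(1-\theta)$.
\end{proposition}

\begin{IEEEproof}
Applying (\ref{lip}) to one argument at a time gives $\Delta_t\le\sum_k\theta_k\Delta_{t-1-k}$ for $t>n$. By induction $\Delta_t\le\gamma_0$, which is the first claim. Summing shows that each partial sum $S$ of the $\Delta_t$ satisfies $S\le\gamma_0+\theta S$.
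\end{IEEEproof}

\begin{proposition}[cf.\ {\cite[Theorem 3]{RDM}}]
Suppose that $g(x_{t+1})=f(x_t,u_t)$ with $|u_t|\le\kappa$. Suppose also that $|\partial f/\partial u|\le1$ and $|\partial f/\partial x|\le\theta|\dot g(x)|$ on $\R\times[-\kappa,\kappa]$, with $0\le\theta<1$. Let $\zeta=\kappa(1+\theta)/(1-\theta)$. Then the set
\[
\Omega=\{x:|f(x,\nu)-g(x)|\le\zeta+|\nu|\ \text{ for all }|\nu|\le\kappa\}
\]
is invariant, and $\limsup_t\Delta_t\le2\kappa/(1-\theta)$. In particular, the mean volatility is at most $2\kappa/(1-\theta)$.
\end{proposition}

\begin{IEEEproof}
For $|\nu|\le\kappa$, (\ref{lip}) and $g(x_{t+1})=f(x_t,u_t)$ give
\[
|f(x_{t+1},\nu)-g(x_{t+1})|\le\theta\Delta_t+\kappa+|\nu| .
\]
If $x_t\in\Omega$, then $\Delta_t\le\zeta+\kappa$. Since $\theta(\zeta+\kappa)+\kappa=\zeta$, it follows that $x_{t+1}\in\Omega$. For any trajectory, the choice $\nu=u_{t+1}$ gives $\Delta_{t+1}\le\theta\Delta_t+2\kappa$, and hence $\Delta_t\le\theta^t\Delta_0+2\kappa/(1-\theta)$.
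\end{IEEEproof}

\section{Discussion}\label{sec:dis}

To see what has been saved, consider a proof of Theorem \ref{main} along the lines of \cite{Edelstein}. Like ours, it has to locate the equilibrium and dispose of case (a). After that it must:
\begin{enumerate}
\item show that $f\circ g^{-1}$ strictly decreases distances on the open interval $g(\R_+)$;
\item extract a convergent subsequence of an orbit, and deal with the possibility that its limit is an endpoint of that interval;
\item use continuity and strict decrease of the distance to identify the limit as the fixed point;
\item transfer convergence and Lyapunov stability back through $g^{-1}$.
\end{enumerate}
In our proof, the identity (\ref{key}) and the count (\ref{count}) replace all four steps. We never invert $g$, use continuity of $\psi$, or prove beforehand that trajectories are bounded. The identity also holds without (iv), when distances need not strictly decrease, and this is why Theorem \ref{sharp} takes only a few more lines.

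Compactness arguments are used in these proofs to turn a strict decrease into a uniform one. Quantitative forms of Edelstein's theorem instead assume the uniformity, as a modulus of contractivity over all pairs of points; see the account of Powell and Wiesnet \cite{PW}. Sipo\c{s} \cite{Sipos} similarly works with moduli of continuity and non-periodicity in his quantitative version of Coppel's theorem. Here no modulus has to be assumed or constructed. The decrement $pq$ is monotone on each side of the equilibrium, so the uniform constant $m_\eps$ is found by evaluating it at two points. This use of order confines the argument to scalar systems.

\section{Conclusions}\label{sec:concl}

Once $\dot f=-\dot g$ is also excluded almost everywhere, the stability criterion of \cite{RDM} follows from the factorization $g^2-f^2=(g-f)(g+f)$ and the monotonicity of the two factors. The proof gives an explicit bound on the time spent away from the equilibrium. Under the printed hypotheses alone, the criterion fails exactly when there is an equilibrium near which $f+g$ is constant, and nearby trajectories then oscillate with period two.

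\end{document}
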